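\documentclass[letterpaper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\sF}{\mathcal F}
\newcommand{\sG}{\mathcal G}
\newcommand{\sH}{\mathcal H}
\newcommand{\sM}{\mathcal M}
\newcommand{\sU}{\mathcal U}
\newcommand{\sX}{\mathcal X}
\newcommand{\vp}{\varphi}
\newcommand{\bvp}{\bar\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\tB}{\tilde B}
\newcommand{\hQ}{\hat{\QQ}}
\newcommand{\uV}{\underline V}
\newcommand{\ind}{\mathbf 1}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Facelifting and dual attainment]{Facelifting and dual attainment in the Black--Scholes model with an independent endowment}
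\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the facelifted dual problem of Larsen, Soner and \v Zitkovi\'c has a solution. We work in the Black--Scholes model with nonzero drift and with relative risk aversion bounded away from zero and infinity. The endowment is bounded, independent of the stock and gradually revealed, and its worst case cannot be ruled out before maturity. In this setting the facelifted problem has a unique minimizer among equivalent martingale measures. Every finitely-additive minimizer of the original dual problem agrees with it strictly before maturity, and has a regular part with relative density $\exp(-|\ld|\sqrt{2A})$. Here $\ld$ is the market price of risk and $A=\lim_{t\nearrow T}(T-t)\log(1/X_t)$ is the rate at which the optimal wealth vanishes. We determine the conditional support of $A$ and obtain an integral test which is necessary and sufficient for the original dual problem to have a countably-additive solution.
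\end{abstract}

\maketitle

\section{Introduction}

Convex duality turns an optimal-investment problem into the choice of a pricing rule. In the best case that rule is an equivalent martingale measure. When the investor receives a nonreplicable endowment, the general theory of Cvitani\'c, Schachermayer and Wang \cite{CSW01} promises less. The minimizer is a finitely-additive measure, obtained by a compactness argument which says little about its singular part.

Larsen, Soner and \v Zitkovi\'c \cite{LSZ16} showed that a singular part occurs already in the Black--Scholes model, for an endowment driven by a second Brownian motion. They connected it to a facelift: as the time to maturity shrinks, the dual value function converges to a flattened version of the dual objective. They also proved that, under a condition on the endowment, the flattened objective has the same infimum as the original one over a fixed horizon. They used this identity to prove nonattainment, and noted that no formulas were available for the regular and singular parts of the minimizer.

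\medskip

We put the opposite question to the same identity. \emph{Does the facelifted objective attain its infimum?} There is no soft reason why it should. The set of martingale measures is no more compact than before, and the new objective is not even strictly convex.

We answer the question in the Black--Scholes model with nonzero drift, for utility functions whose relative risk aversion is bounded away from $0$ and $\infty$. The endowment is bounded and is revealed by a filtration independent of the stock. We require that no news be scheduled for the maturity date itself, and that the worst case remain possible until then. No Markov property or continuity is needed.

Under these assumptions the facelifted problem has exactly one solution $\QQ^*$ among the equivalent martingale measures. Each finitely-additive minimizer of the original problem coincides with $\QQ^*$ before maturity, so its singular part is created in the last instant. The fraction of mass which becomes singular is an explicit function of the speed at which the optimal wealth approaches zero.

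An integral test determines which speeds occur, and therefore decides whether the original problem is attained. The test involves neither the initial wealth nor the size of the market price of risk. Brownian information turns out to be a borderline case. For a call spread on a Brownian factor, the original problem is never attained. It is always attained if the factor is given Gaussian jumps, however rare, or is replaced by a rough fractional one.

\medskip

Without endowment, the dual optimizer is a local martingale when prices are continuous \cite{LZ07}, but it need not be a martingale \cite{KS99}. The closest positive result is due to Kramkov and Weston \cite{KW16}. They obtain a martingale from a Muckenhoupt condition and two-sided bounds on the relative risk aversion. We follow their plan, which is to prove the local-martingale and class (D) properties separately. Their estimates do not apply here, because the relative risk aversion of $x\mapsto U(x+\vp)$ vanishes at $x=0$ when $\vp>0$. In their place we use a bound on the optimal portfolio by the delta of a call option. This bound adapts to our incomplete market a comparison principle proved by Xia \cite{Xia11} for complete ones.

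With endowment, finitely-additive minimizers are used in \cite{LSZ20} to describe marginal prices, and their regular parts are studied in \cite{GLY16}. Our results yield counterexamples to two statements in this literature, namely \cite[Theorem 3.7]{GLY16} and \cite[Corollary 4.3]{LSZ16}; see Remarks \ref{rem:GLY} and \ref{rem:LSZ}. Statements and numbers quoted from \cite{GLY16,KW16,LSZ16,LSZ20} are those of the arXiv versions.

\medskip

Section \ref{sec:ex} presents the results in an example. Section \ref{sec:gen} introduces the general model and proves the attainment theorem. The integral test is established in Section \ref{sec:test}, and evaluated for several kinds of factors in Section \ref{sec:suff}.

\section{An illustrative example}\label{sec:ex}

We begin with an instance of the model of \cite[Section 2]{LSZ16}. The notation introduced here is kept throughout the paper.

\subsection{The market model}
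Let $T>0$, and let $\mathbb F=\{\sF_t\}_{t\in[0,T]}$ be the augmented filtration of two independent Brownian motions $B$ and $W$. The interest rate is zero and the stock satisfies
\[ dS_t=S_t(\mu\,dt+\sigma\,dB_t),\quad S_0=1,\qquad \ld:=\mu/\sigma\ne0. \]
With $\tB_t:=B_t+\ld t$, a \textbf{wealth process} has the form $X=x+\int_0^\cdot\theta_t\,d\tB_t$, where $\theta$ is predictable and $\int_0^T\theta_t^2\,dt<\infty$. It is \textbf{admissible} if it is bounded from below by a constant. We write $\sM$ for the set of equivalent martingale measures for $S$, and $\overline\sM$ for its weak$^*$-closure in $\mathbb L^\infty(\PP)^*$. Each $\QQ\in\overline\sM$ has a Yosida--Hewitt decomposition $\QQ^r+\QQ^s$ into a regular and a singular part.

\subsection{The primal problem}
The utility function satisfies $U'(x)=x^{-R}$ for some $R>0$, with $U(0):=U(0+)$ and $U:=-\infty$ on $(-\infty,0)$. The endowment is the call spread
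\[ \vp:=\min(\eta_T^+,1),\qquad \eta:=\eta_0+W. \]
For $x>0$ we let $u(x)$ be the supremum of $\EE[U(X_T+\vp)]$ over admissible wealth processes with $X_0=x$.

\subsection{Two dual problems}
Let $V(z):=\sup_{x>0}(U(x)-xz)$. Given $z>0$, the \textbf{dual problem} is
\begin{equation}\label{D}
 \text{minimize }\ \EE\Big[V\Big(z\tfrac{d\QQ^r}{d\PP}\Big)\Big]+z\langle\QQ,\vp\rangle\ \text{ over }\QQ\in\overline\sM .
\end{equation}
The facelift replaces $V(z)+z\vp$ by
\[ \uV(z;\vp):=\sup_{x>0}\big(U(x+\vp)-xz\big). \]
The two functions agree for $z\le U'(\vp)$, where $U'(0):=\infty$, and $\uV$ is constant from there on. The \textbf{facelifted dual problem} is
\begin{equation}\label{F}
 \text{minimize }\ \EE\Big[\uV\Big(z\tfrac{d\QQ}{d\PP};\vp\Big)\Big]\ \text{ over }\QQ\in\sM .
\end{equation}
By \cite[Theorem 4.2]{LSZ16}, the two problems have the same value.

\subsection{What happens at maturity}
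The following statement combines Theorems \ref{thm:main} and \ref{thm:test} with Propositions \ref{pro:gauss} and \ref{pro:jump}.

\begin{proposition}\label{pro:ex}
In the model of this section, let $z>0$, and let $X$ be the optimal wealth process for the initial wealth $x$ with $u'(x)=z$.
\begin{enumerate}
\item Problem \eqref{F} has a unique minimizer $\QQ^*\in\sM$. Every minimizer $\hQ$ of \eqref{D} equals $\QQ^*$ on $\sF_t$ for all $t<T$.
\item The limit $A=\lim_{t\nearrow T}(T-t)\log(1/X_t)$ exists a.s., and
\[ \frac{d\hQ^r}{d\QQ^*}=e^{-|\ld|\sqrt{2A}} . \]
\item Given the path of $W$, the law of this ratio has support
\[ \big[\exp\big(-|\ld|\,\eta_T^+/\sqrt R\big),\,1\big]. \]
In particular, $\hQ^s\neq0$.
\item If an independent compound Poisson process with positive intensity and standard normal jumps is added to $\eta$ and to the filtration, then $\hQ=\QQ^*\in\sM$.
\end{enumerate}
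\end{proposition}

\begin{remark}
Here is an informal explanation, for $\ld>0$. With time $s$ to go, the wealth $e^{-A/s}$ is roughly the price of a digital option on a move of $\tB$ by $\sqrt{2A}$. The expected gross return of this option is about $e^{\ld\sqrt{2A}}$, however small $s$ is. A marginal dollar is therefore worth that many times more just before maturity than at maturity.

The investor accepts so small a wealth only if a last-minute collapse of the endowment is comparably unlikely. For a Brownian factor the two small quantities are of the same exponential order, and (3) expresses their balance. With jumps, a collapse is far too likely.
\end{remark}

\section{A general endowment}\label{sec:gen}

We keep the stock $S$, with $\ld\ne0$, and generalize the remaining ingredients.

\subsection{Information, utility and endowment}
We assume the following.
\begin{itemize}
\item[(\textbf{A1})] $\sF_t=\sF^B_t\vee\sG_t$, where the filtration $\mathbb G=\{\sG_t\}_{t\in[0,T]}$ satisfies the usual conditions and is independent of $B$. Moreover, $\sG_0$ is trivial and $\sG_T=\sG_{T-}$.
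\item[(\textbf{A2})] $U\in C^2(0,\infty)$, $U'>0$, and there are constants $\gamma,\Gamma$ with
\[ 0<\gamma\le -xU''(x)/U'(x)\le\Gamma<\infty\quad\text{for all }x>0 .\]
\item[(\textbf{A3})] $\vp$ is $\sG_T$-measurable, $0\le\vp\le\bvp$ for a constant $\bvp>0$, and
\[ \PP[\vp<\eps\,|\,\sG_t]>0\text{ a.s., for all }\eps>0\text{ and }t<T. \]
\end{itemize}
By independence, $\mathbb F$ satisfies the usual conditions, and clearly $\sF_T=\sF_{T-}$. The choice of $0$ as the worst value of $\vp$ is a normalization, since a constant can be moved into the initial wealth. Integrating (A2) gives
\begin{equation}\label{ratio}
 (w'/w)^\gamma\le U'(w)/U'(w')\le (w'/w)^\Gamma,\qquad 0<w\le w'.
\end{equation}

We set $D_t:=\exp(-\ld B_t-\ld^2t/2)$ and $d\QQ^0:=D_T\,d\PP$, and write $\EE^0$ for the expectation under $\QQ^0$. We also use the larger filtration $\mathbb H$ given by $\sH_t:=\sF^B_t\vee\sG_T$. In this filtration, $B$ is a $\PP$-Brownian motion and $\tB$ is a $\QQ^0$-Brownian motion.

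\subsection{Value functions}\label{sse:val}
Suppose that $X$ is admissible and $X_T+\vp\ge0$. Since $X$ is an $(\mathbb H,\QQ^0)$-supermartingale, $X_t\ge-\vp$. Hence $\PP[X_t<-\eps,\ \vp<\eps]=0$, and (A3) gives $X\ge0$. This is condition (B1) of \cite{LSZ16}, with $\underline\vp_T=0$. Consequently,
\[ u(x)=\sup_{X\in\sX(x)}\EE[U(X_T+\vp)],\qquad x>0, \]
where $\sX(x)$ is the set of nonnegative wealth processes starting at $x$.

We use two known facts about \eqref{D}. Their hypotheses, which are the Inada conditions, reasonable asymptotic elasticity and finiteness of $u$, follow from (A2) and \eqref{growth} below.
\begin{itemize}
\item The minimum in \eqref{D} is attained and equals $\sup_{x>0}(u(x)-xz)$; see \cite[Theorem 3.1]{CSW01}.
\item The infimum does not change when $\overline\sM$ is replaced by $\sM$; see \cite[Theorem 2.10]{LZ13}.
\end{itemize}
The erratum to \cite{CSW01} concerns the differentiability of $u$, which we prove directly.

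\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)} and let $z>0$. There is a unique $x>0$ with $u'(x)=z$, and a unique optimal $X\in\sX(x)$. Moreover:
\begin{enumerate}
\item Almost surely, $X>0$ on $[0,T)$ and the limit
\[ A:=\lim_{t\nearrow T}(T-t)\log(1/X_t) \]
exists in $[0,\infty)$.
\item Problem \eqref{F} has a unique minimizer $\QQ^*\in\sM$. It is given by
\[ z\,\frac{d\QQ^*}{d\PP}=U'(X_T+\vp)\,e^{|\ld|\sqrt{2A}} . \]
\item Every minimizer $\hQ$ of \eqref{D} equals $\QQ^*$ on $\sF_t$ for all $t<T$, and
\[ \frac{d\hQ^r}{d\PP}=\min\Big(\frac{d\QQ^*}{d\PP},\frac{U'(\vp)}{z}\Big)=e^{-|\ld|\sqrt{2A}}\,\frac{d\QQ^*}{d\PP}. \]
For $t<T$, $\psi\in\mathbb L^\infty(\sF_t)$ and continuous $\chi:[0,\bvp]\to\R$,
\[ \langle\hQ^s,\psi\,\chi(\vp)\rangle=\chi(0)\,\EE^{\QQ^*}\Big[\psi\,\big(1-e^{-|\ld|\sqrt{2A}}\big)\Big]. \]
\end{enumerate}
\end{theorem}

\begin{remark}
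On the claims in (3), $\hQ$ acts like $\QQ^*$ followed by a default of the endowment at time $T$, with conditional probability $1-e^{-|\ld|\sqrt{2A}}$. We do not claim that $\hQ^s$ is unique on all of $\sF_T$.

By \cite[Theorem 5.2]{LSZ20}, the conditional Davis prices of a bounded claim are its values under the dual minimizers. Thus every bounded claim which is $\sF_t$-measurable for some $t<T$ has a unique such price, namely its $\QQ^*$-expectation.
\end{remark}

\subsection{A bound on the optimal portfolio}\label{sse:port}
Assumptions (A1)--(A3) are in force from now on. In the proofs of Sections \ref{sec:gen} and \ref{sec:test} we take $\ld>0$, replacing $B$ by $-B$ if necessary, and we decrease $\gamma$ so that $\gamma<1$. We set
\[ \kappa:=\ld/\gamma,\qquad q:=(1-\gamma)/\gamma. \]
The letter $N$ stands for a standard normal variable, and $C$ for a constant which may change from line to line.

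By \eqref{ratio}, $U(w)\le C(1+w^{1-\gamma})$. For $X\in\sX(x)$, H\"older's inequality gives $\EE[X_T^{1-\gamma}]\le x^{1-\gamma}\EE[D_T^{-q}]^\gamma$. Therefore
\begin{equation}\label{growth}
 U(x)\le u(x)\le C(1+x^{1-\gamma}),\qquad x>0,
\end{equation}
and the concave function $u$ is continuous.

Our benchmark is a call option with strike $\bvp$ and volatility $\kappa$, viewed as a function of the logarithm of the spot. With $P_sF(\ell):=\EE[F(\ell+\kappa\sqrt sN-\kappa^2s/2)]$, let
\[ c(T,\ell):=(e^\ell-\bvp)^+,\qquad c(t,\cdot):=P_{T-t}\,c(T,\cdot). \]
For $t<T$ we have $c_t+\frac12\kappa^2(c_{\ell\ell}-c_\ell)=0$, and $c(t,\cdot)$ is a smooth, convex, increasing bijection from $\R$ onto $(0,\infty)$. Let $L(t,\cdot)$ be its inverse, let $L(T,x):=\log(x+\bvp)$, and define
\[ r(t,x):=c_\ell(t,L(t,x)),\qquad x>0. \]
Then $r(t,x)\le x+\bvp=r(T,x)$. For $t<T$, the choice $r(t,0):=0$ makes $r(t,\cdot)$ continuous on $[0,\infty)$. We are going to prove that the optimal strategy satisfies
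\begin{equation}\label{port}
 \tfrac{\ld}{\Gamma}X_t\le\theta_t\le\kappa\,r(t,X_t),\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}

Let $\sU_t$ be the set of all $f\in C^2(0,\infty)$ with $f'>0$ and
\[ \frac{\gamma}{r(t,x)}f'(x)\le -f''(x)\le\frac{\Gamma}{x}f'(x),\qquad x>0, \]
extended by $f(0):=f(0+)$. This set is convex; that bounds on risk aversion survive mixing is an observation of Pratt \cite{Pra64}. The next lemma is a variant of the comparison principle in \cite{Xia11}. Its proof is the classical single-crossing argument (cf.\ \cite{Kar68}).

\begin{lemma}\label{lem:step}
Let $0\le s<t\le T$ and $f\in\sU_t$. Consider the maximization of $\EE[f(X_t)]$ over nonnegative $\mathbb F^B$-adapted wealth processes on $[s,t]$ with $X_s=x>0$. Its value function $g$ belongs to $\sU_s$, and it has an optimal strategy which satisfies \eqref{port} on $[s,t)$.
\end{lemma}

\begin{proof}
Since $-f''/f'\ge\gamma/(x+\bvp)$, we have $f'(\infty)=0$. Let $J(\ell)$ maximize $f(w)-we^{-\gamma\ell}$ over $w\ge0$. The function $J$ is continuous and nondecreasing, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Where it is positive, $J'=-\gamma f'(J)/f''(J)$, so that
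\begin{equation}\label{J}
 \tfrac\gamma\Gamma J\le J'\le r(t,J).
\end{equation}
In particular, $J(\ell)\le C(1+e^\ell)$, and $k(\ell):=L(t,J(\ell))-\ell$ is nonincreasing on $\{J>0\}$. If $t<T$, this forces $J>0$ everywhere, because $L(t,0+)=-\infty$. If $t=T$, the same formula defines a nonincreasing $k$ on all of $\R$. In both cases $J(\ell)=c(t,\ell+k(\ell))$ for all $\ell$.

For $t'\in[s,t]$ set
\[ j(t',\cdot):=P_{t-t'}J,\qquad \Lambda_{t'}:=\ell+\kappa(\tB_{t'}-\tB_s)-\tfrac12\kappa^2(t'-s). \]
We have $e^{-\gamma\Lambda_t}=C_0e^{-\gamma\ell}D_t/D_s$, with $C_0$ independent of $\ell$. By Fenchel's inequality, $j(t',\Lambda_{t'})$ is the optimal wealth process for $x=j(s,\ell)$, and $C_0e^{-\gamma\ell}$ is a supergradient of $g$ at that point. The optimal strategy is $\kappa j_\ell(t',\Lambda_{t'})$. Since $j(s,\cdot)$ is a diffeomorphism onto $(0,\infty)$, the function $g$ is $C^2$ and $-g''/g'=\gamma/j_\ell(s,\ell)$ at $x=j(s,\ell)$. Both claims therefore follow from
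\[ \tfrac\gamma\Gamma\, j(t',\cdot)\le j_\ell(t',\cdot)\le r\big(t',j(t',\cdot)\big),\qquad t'\in[s,t). \]

The first inequality is obtained by applying $P_{t-t'}$ to \eqref{J}. For the second, fix $\ell_0$ and choose $\beta$ with $c(t',\ell_0+\beta)=j(t',\ell_0)$. Let
\[ F:=J-c(t,\cdot+\beta),\qquad \Lambda:=\ell_0+\kappa\sqrt{t-t'}N-\tfrac12\kappa^2(t-t'), \]
so that $\EE[F(\Lambda)]=0$. As $k$ is nonincreasing, there is $\ell_1\in[-\infty,\infty]$ such that $F\ge0$ to its left and $F\le0$ to its right. If $\ell_1$ is infinite then $F\equiv0$, so we may take it finite. Differentiating the Gaussian density, we find
\[ j_\ell(t',\ell_0)-c_\ell(t',\ell_0+\beta)=\frac{\EE[F(\Lambda)(\Lambda-\EE\Lambda)]}{\kappa^2(t-t')}=\frac{\EE[F(\Lambda)(\Lambda-\ell_1)]}{\kappa^2(t-t')}\le0. \]
It remains to note that $c_\ell(t',\ell_0+\beta)=r(t',j(t',\ell_0))$.
\end{proof}

\begin{lemma}\label{lem:port}
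For each $x>0$ there is a unique optimal $X\in\sX(x)$. It is a square-integrable $(\mathbb H,\QQ^0)$-martingale, and its strategy satisfies \eqref{port}.
\end{lemma}

\begin{proof}
We first restrict the investor's information. A \emph{scheme} consists of times $0=t_0<\dots<t_n=T$ and successively finer finite partitions $\mathcal P_i\subseteq\sG_{t_i}$, $i<n$, of $\Omega$. A strategy \emph{follows} the scheme if, on $(t_i,t_{i+1}]$ and on each cell of $\mathcal P_i$, it coincides with an $\mathbb F^B$-predictable process.

By independence, the problem restricted to such strategies is solved by backward induction. On a cell $G\in\mathcal P_{n-1}$, the terminal utility is $w\mapsto\EE[U(w+\vp)\,|\,G]$, which lies in $\sU_T$ by (A2). On a cell of $\mathcal P_{i-1}$, the utility at time $t_i$ is a convex combination of the value functions of its subcells. Lemma \ref{lem:step} and the convexity of $\sU_{t_i}$ show that the restricted problem has an optimizer which satisfies \eqref{port}.

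Next, the supremum of the restricted values over all schemes is $u(x)$. Indeed, let $0<2\delta<x$ and let $X'\in\sX(x-2\delta)$ have the strategy $\theta'$. There are step processes $\theta^m$, each following some scheme, with $\int_0^T(\theta^m-\theta')^2dt\to0$ in probability. Start the corresponding wealth processes at $x$ and stop them when they reach $\delta$. They still follow their schemes, and their terminal values are at least $\delta$ and converge in probability to $X'_T+2\delta$. By Fatou's lemma the supremum is at least $u(x-2\delta)$, and $u$ is continuous.

Choose restricted optimizers $X^m\in\sX(x)$ whose expected utilities tend to $u(x)$. Their strategies are bounded by $\kappa(X^m+\bvp)$, so $\{X^m_T\}$ is bounded in $\mathbb L^4(\QQ^0)$, and hence in $\mathbb L^2(\PP)$. Since $\sX(x)$ is convex,
\[ \EE\Big[U\Big(\tfrac{X^m_T+X^{m'}_T}{2}+\vp\Big)-\tfrac12U(X^m_T+\vp)-\tfrac12U(X^{m'}_T+\vp)\Big]\to0 \]
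as $m,m'\to\infty$. As $-U''$ is bounded away from $0$ on bounded sets, $\{X^m_T\}$ is Cauchy in probability; this device is used in \cite{KS99}. It follows that $X^m_T$ converges in $\mathbb L^2(\QQ^0)$ and that the strategies converge in $\mathbb L^2(dt\otimes d\QQ^0)$.

Passing to a subsequence shows that the limit $X\in\sX(x)$ satisfies \eqref{port}. It is optimal by Fatou's lemma, since the variables $U^+(X^m_T+\vp)$ are uniformly integrable. By strict concavity, any other optimizer has the same terminal value. It is then a $\QQ^0$-supermartingale with constant expectation, and so equals $X$.
\end{proof}

From now on $X$ is the optimizer of Lemma \ref{lem:port}, and constants may depend on $x$. Its distance from zero is measured by
\[ h_t:=\sqrt{2(T-t)\log(1+\bvp/X_t)},\qquad t<T. \]

\begin{lemma}\label{lem:low}
We have $X>0$ on $[0,T)$. There is a predictable $[0,1]$-valued process $\alpha$ such that $\ell_t:=L(t,X_t)$ and $M:=\int_0^\cdot\alpha\,d\tB$ satisfy
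\begin{equation}\label{ell}
 \ell_t-\ell_s\ge\kappa(M_t-M_s)-\tfrac12\kappa^2(t-s),\qquad s\le t<T.
\end{equation}
Moreover, $\sup_{t<T}h_t\le C(1+\sup_{t\le T}|M_t|)$.
\end{lemma}

\begin{proof}
By \eqref{port}, $\theta_t=\alpha_t\kappa\,r(t,X_t)$ with $\alpha_t\in[0,1]$. Before the first zero of $X$, It\^o's formula and the equation for $c$ give
\[ d\ell_t=\kappa\alpha_t\,d\tB_t+\tfrac12\kappa^2\Big((1-\alpha_t^2)\frac{c_{\ell\ell}}{c_\ell}(t,\ell_t)-1\Big)dt. \]
Since $c_{\ell\ell}\ge0$, \eqref{ell} holds up to that time. Thus $\ell$ is pathwise bounded from below, and $X$ has no zero in $[0,T)$.

For the last claim, note that
\[ c(t,\ell)\ge\bvp\,\PP\big[N\ge C(1+\ell^-)/\sqrt{T-t}\,\big] \]
and $\PP[N\ge w]\ge C^{-1}e^{-w^2}$ for $w\ge0$. Hence $h_t\le C(1+\ell_t^-)$.
\end{proof}

\subsection{A proof of Theorem \ref{thm:main}}
Let $\xi:=U'(X_T+\vp)$. We start with the first-order conditions; the argument for (3) below is that of \cite[Proposition 4.2]{KW16}. Stopping times are $\mathbb F$-stopping times with values in $[0,T]$.

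\begin{lemma}\label{lem:foc}
The variables $\xi$ and $\xi X_T$ are integrable, and $u$ is differentiable at $x$ with $u'(x)=y:=\EE[\xi X_T]/x$. The RCLL process
\[ Y_t:=\EE[\xi X_T\,|\,\sF_t]/X_t,\qquad t<T, \]
and the variable $\xi$ have the following properties.
\begin{enumerate}
\item If $\tau$ is a stopping time and $K\geq0$ is a wealth process on $[\tau,T]$ with $K_\tau=1$, then $\EE[\xi K_T\,|\,\sF_\tau]\le Y_\tau$ on $\{\tau<T\}$.
\item The variable $\Xi:=\xi\,\sup_{t<T}e^{\ld h_t}\,\sup_{t\le T}(D_T/D_t)$ is integrable.
\item $Y$ and $YS$ are local martingales on $[0,T)$.
\item For each stopping time $\tau$, $U'(X_\tau+\vp)\le\frac\Gamma\gamma\,\EE^0[\xi\,|\,\sH_\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w:=X_T+\vp$, and use the convention $\infty\cdot0=0$. By \eqref{ratio}, $w\xi\le2^\Gamma(U(2w)-U(w))$, so $w\xi$ is integrable. For $X'\in\sX(x)$, the quotients
\[ \eps^{-1}\big(U(w+\eps(X'_T-X_T))-U(w)\big),\qquad 0<\eps\le\tfrac12, \]
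are bounded from below by $-2^\Gamma w\xi$ and have nonpositive expectations. They increase to $\xi(X'_T-X_T)$ as $\eps\searrow0$. Hence
\begin{equation}\label{foc}
 \EE[\xi X'_T]\le\EE[\xi X_T]=xy,\qquad X'\in\sX(x).
\end{equation}
The choice $X'\equiv x$ gives $\EE[\xi]\le y$. The function $x'\mapsto\EE[U(x'X_T/x+\vp)]$ touches the concave function $u$ from below at $x$. By dominated convergence its derivative there is $y$, so $u'(x)=y$.

(1) Apply \eqref{foc} to the process which switches from $X$ to $X_\tau K$ at time $\tau$, on an arbitrary $\sF_\tau$-measurable subset of $\{\tau<T\}$.

(2) Let $M'$ be $M$ or $\tB$, and let $n>0$. The stochastic exponentials $\mathcal E(\pm nM'/T)$, stopped when $|M'|$ reaches $n$, belong to $\sX(1)$. Since $\langle M'\rangle_T\le T$, \eqref{foc} yields
\[ \EE\big[\xi\,\ind_{\{\sup|M'|\ge n\}}\big]\le2y\,e^{-n^2/(2T)}. \]
So $\sup|M|$ and $\sup|\tB|$ have all exponential moments under the finite measure $\xi\,d\PP$. The claim follows from Lemma \ref{lem:low}.

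(3) Let $K=1$ or $K=S$. Let $\tau<T$ be a stopping time such that $xK/X\le n$ on $[0,\tau]$, for a constant $n$. Set $X'_t:=xK_{t\wedge\tau}X_t/X_{t\wedge\tau}$. Both $X'$ and $X+(X-X')/n$ belong to $\sX(x)$, so \eqref{foc} is an equality for $X'$. This says that $\EE[K_\tau Y_\tau]=y$ for all such $\tau$, which proves (3).

(4) The function $w\mapsto\int_w^\infty U'(v)\,dv/v$ is convex and, by \eqref{ratio}, lies between $U'/\Gamma$ and $U'/\gamma$. Apply Jensen's inequality to it and to the $(\mathbb H,\QQ^0)$-martingale $X+\vp$.
\end{proof}

The next lemma contains the main estimates. For the upper bound we condition on the endowment, and for the lower bound we let the investor buy a digital option. We write $p_b(s):=\PP[N>b/\sqrt s\,]$.

\begin{lemma}\label{lem:two}
There is a bounded function $\vartheta$ on $(0,T]$ with $\vartheta(0+)=1$ and the following property. Let $\tau$ be a stopping time, $s:=T-\tau$, $\eps\in(0,1)$ and $b,\delta>0$. Then, on $\{\tau<T\}$,
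\begin{align}
 (1-\eps)Y_\tau&\le\vartheta(s)\,e^{\ld h_\tau}\,\EE[U'(\eps X_\tau+\vp)\,|\,\sF_\tau],\label{up}\\
 Y_\tau&\ge e^{\ld b-\ld^2s/2}\Big(1-\frac{X_\tau}{\delta\,p_b(s)}\Big)\EE[U'(\delta+\vp)\,|\,\sF_\tau].\label{down}
\end{align}
\end{lemma}

\begin{proof}
We work on $\{\tau<T\}$ and set
\[ K:=X_T/X_\tau,\quad m:=1+\bvp/X_\tau,\quad \Delta:=D_T/D_\tau,\quad N:=(B_T-B_\tau)/\sqrt s . \]
Given $\sH_\tau$, the variable $N$ is standard normal. Also, $1/\Delta=e^{\ld\sqrt sN+\ld^2s/2}$ and $\EE[\Delta K\,|\,\sH_\tau]=1$. Using \eqref{ratio} on $\{K>\eps\}$, we get
\begin{equation}\label{split}
 \xi K\le\eps\xi+U'(\eps X_\tau+\vp)\,\min(K,m^\gamma K^{1-\gamma}).
\end{equation}
Let $n_0:=\sqrt{2\log m}+s^{-1/4}+q\ld\sqrt s$. Bounding $1/\Delta$ on $\{N\le n_0\}$ gives
\[ \EE[K\ind_{\{N\le n_0\}}\,|\,\sH_\tau]\le\exp\big(\ld h_\tau+\ld s^{1/4}+(q+\tfrac12)\ld^2s\big). \]
On the complement, H\"older's inequality and a shift of the Gaussian mean give
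\begin{align*}
 \EE[m^\gamma K^{1-\gamma}\ind_{\{N>n_0\}}\,|\,\sH_\tau]
 &\le\big(m\,\EE[\Delta^{-q}\ind_{\{N>n_0\}}\,|\,\sH_\tau]\big)^\gamma\\
 &\le C\big(m\,e^{-(n_0-q\ld\sqrt s)^2/2}\big)^\gamma\le Ce^{-\gamma/(2\sqrt s)}.
\end{align*}
Now condition \eqref{split} on $\sH_\tau$ and then on $\sF_\tau$. We have $\EE[\xi K|\sF_\tau]=Y_\tau$ and, by Lemma \ref{lem:foc}(1), $\EE[\xi|\sF_\tau]\le Y_\tau$. This gives \eqref{up} with
\[ \vartheta(s):=\exp\big(\ld s^{1/4}+(q+\tfrac12)\ld^2s\big)+Ce^{-\gamma/(2\sqrt s)}. \]

For \eqref{down}, let $E:=\{\tB_T-\tB_\tau>b\}$. The claim $\ind_E/p_b(s)$ is replicated by a nonnegative wealth process which starts from $1$ at time $\tau$. Hence $Y_\tau\ge\EE[\xi\ind_E|\sF_\tau]/p_b(s)$. On $E$ we have $1/\Delta\ge e^{\ld b-\ld^2s/2}$, so
\[ \EE[\xi\ind_E\,|\,\sH_\tau]\ge e^{\ld b-\ld^2s/2}\,U'(\delta+\vp)\,\QQ^0[E\cap\{X_T\le\delta\}\,|\,\sH_\tau]. \]
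By Markov's inequality, the last probability is at least $p_b(s)-X_\tau/\delta$.
\end{proof}

\begin{lemma}\label{lem:lim}
$Y$ is a uniformly integrable martingale on $[0,T)$. The limit $A$ exists in $[0,\infty)$, and $Y_{T-}=\xi e^{\ld\sqrt{2A}}$, a.s.
\end{lemma}

\begin{proof}
By \eqref{ratio} and Lemma \ref{lem:foc}(4),
\begin{equation}\label{dom}
 U'(\eps X_\tau+\vp)\le C\eps^{-\Gamma}\,\EE[\xi D_T/D_\tau\,|\,\sH_\tau].
\end{equation}
Inserting this in \eqref{up} with $\eps=1/2$ gives $Y_\tau\le C\,\EE[\Xi|\sF_\tau]$ for all stopping times $\tau<T$. The local martingale $Y$ is therefore of class (D), which proves the first claim.

Since $\sF_{T-}=\sF_T$, we have $Y_{T-}X_T=\xi X_T$, and $Y_t\ge\EE[\xi|\sF_t]$ gives $Y_{T-}\ge\xi$. Moreover, $\frac12h_t^2-(T-t)\log(1/X_t)\to0$, so it suffices to show that $e^{\ld h_t}\to Y_{T-}/\xi$. This is clear on $\{X_T>0\}$. On $\{X_T=0\}$ we have $U'(\vp)=\xi<\infty$, and so $\vp>0$.

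Split the expectation in \eqref{up} according to whether $\vp\ge\delta$, and use \eqref{dom} when $\vp<\delta$. We obtain
\[ (1-\eps)Y_t\le\vartheta(T-t)e^{\ld h_t}\Big(\EE[U'(\vp)\ind_{\{\vp\ge\delta\}}|\sF_t]+\frac{C\eps^{-\Gamma}}{D_t}\EE[\xi D_T\ind_{\{\vp<\delta\}}|\sF_t]\Big). \]
By right continuity, this inequality and \eqref{down} hold a.s.\ for all $t<T$ and all rational $\eps,\delta,b$ at once. On $\{X_T=0,\ \vp\ge\delta\}$ the bracket converges to $\xi$, by martingale convergence. Letting $\delta,\eps\searrow0$, we find
\[ Y_{T-}\le\xi\,\liminf_{t\nearrow T}e^{\ld h_t}\quad\text{on }\{X_T=0\}. \]

Conversely, suppose that $\limsup_t h_t>b>0$. Since $s\log p_b(s)\to-b^2/2$ as $s\searrow0$, we have $X_t/p_b(T-t)\to0$ along a sequence $t\nearrow T$. Then \eqref{down} gives $Y_{T-}\ge e^{\ld b}U'(\delta+\vp)$ for every rational $\delta>0$. Together with $Y_{T-}\ge\xi$, this shows that $Y_{T-}\ge\xi\limsup_te^{\ld h_t}$ on $\{X_T=0\}$.
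\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $u$ is differentiable by Lemma \ref{lem:foc}. It is strictly concave because optimizers for different $x$ have different terminal values. From \eqref{growth} we get $u'(\infty)=0$. Taking $\tau=0$ and $\delta=1$ in \eqref{down}, and letting first $x\searrow0$ and then $b\to\infty$, we get $u'(0+)=\infty$. So $u'(x)=z$ has a unique solution, for which $y=z$. Part (1) is contained in Lemmas \ref{lem:low} and \ref{lem:lim}.

(2) By Lemma \ref{lem:lim}, $d\QQ^*:=z^{-1}Y_{T-}\,d\PP$ defines a probability measure equivalent to $\PP$, with density process $Y/z$. By Lemma \ref{lem:foc}(3) and L\'evy's theorem, $\tB$ is a $\QQ^*$-Brownian motion. Hence $\QQ^*\in\sM$.

For any $\QQ\in\sM$ with density process $Z$,
\[ \EE[\uV(zZ_T;\vp)]\ge\EE[U(X_T+\vp)]-z\,\EE[Z_TX_T]\ge u(x)-zx. \]
Both inequalities are equalities if and only if $zZ_T\ge\xi$, with equality on $\{X_T>0\}$, and $\EE[Z_TX_T]=x$. These conditions hold for $\QQ^*$, which is therefore a minimizer. If they hold for $\QQ$, then the supermartingale $ZX$ is a martingale, and $zZ_tX_t=\EE[\xi X_T|\sF_t]$. Thus $zZ=Y$ on $[0,T)$, and $\QQ=\QQ^*$ on $\sF_{T-}=\sF_T$.

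(3) Let $\hat Z:=d\hQ^r/d\PP$. The inequalities $\langle\QQ,X_T\wedge n\rangle\le x$ extend from $\sM$ to $\overline\sM$, so $\EE[\hat ZX_T]\le x$. By Subsection \ref{sse:val} and Fenchel's inequality,
\[ u(x)-zx=\EE[V(z\hat Z)]+z\langle\hQ,\vp\rangle\ge u(x)-z\,\EE[\hat ZX_T]+z\langle\hQ^s,\vp\rangle. \]
It follows that $z\hat Z=\xi$ and $\langle\hQ^s,\vp\rangle=0$. The first identity gives both formulas for $\hQ^r$.

For $t<T$ and $E\in\sF_t$, the inequalities $\langle\QQ,(\ind_EX_T/X_t)\wedge n\rangle\le\QQ(E)$ also extend to $\overline\sM$. Therefore
\[ \hQ(E)\ge\EE[\hat Z\ind_EX_T/X_t]=\EE[\ind_EY_t]/z=\QQ^*(E). \]
The same holds for the complement of $E$, so $\hQ=\QQ^*$ on $\sF_t$.

Finally, $\hQ^s(\vp\ge\delta)=0$ for all $\delta>0$. Hence $\langle\hQ^s,\psi\chi(\vp)\rangle=\chi(0)\langle\hQ^s,\psi\rangle$, and $\hQ^s=\QQ^*-\hQ^r$ on $\sF_t$.
\end{proof}

\section{An integral test}\label{sec:test}

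By Theorem \ref{thm:main}, a singular part is present exactly when $\PP[A>0]>0$. We now describe the possible values of $A$ in terms of $U$, $\vp$ and $\mathbb G$ alone. For $a>0$ let
\[ x^a_t:=e^{-a/(T-t)}\ \text{ for }t<T,\qquad x^a_T:=0. \]
Using $\mathbb G$-optional projections, define
\[ I^a_t:=\int_0^t\EE\big[\,|U''(x^a_s+\vp)|\ \big|\ \sG_s\big]\,\frac{a\,x^a_s}{(T-s)^2}\,ds,\qquad t\in[0,T]. \]
This process is continuous, and finite for $t<T$. The \textbf{critical rate} is the $\sG_T$-measurable variable
\[ a^*:=\sup\{a>0\text{ rational}:\ I^a_T<\infty\}\in[0,\infty],\qquad\sup\emptyset:=0. \]

Under $\QQ^0$, the $\sigma$-algebra $\sG_T$ keeps its law and remains independent of $B$. So, by Tonelli's theorem, every stopping time $\rho$ satisfies
\begin{equation}\label{ton}
 \EE^0[U'(x^a_\rho+\vp)]=\EE[U'(x^a_0+\vp)]+\EE^0[I^a_\rho].
\end{equation}
The left-hand side increases with $a$. Taking for $\rho$ the time at which $I^a$ reaches $n$, capped at $T$, we see that $I^a_T<\infty$ implies $I^{a'}_T<\infty$ a.s., for $a'<a$.

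\begin{theorem}\label{thm:test}
Assume \textup{(A1)--(A3)} and let $z>0$. Almost surely, the conditional law of $A$ given $\sG_T$ has support $[0,a^*]\cap\R$.
\end{theorem}

\begin{proof}
\emph{Step 1: $A\le a^*$.} Fix $a>0$ and $t_0<T$, and let $\rho:=\inf\{t\ge t_0:X_t\ge x^a_t\}$, which is at most $T$. On $\{\rho>t_0\}$ we have $X_\rho=x^a_\rho$. By parts (2) and (4) of Lemma \ref{lem:foc},
\[ \EE^0[U'(x^a_\rho+\vp)]\le U'(x^a_{t_0})+C\,\EE^0[\xi]<\infty. \]
By \eqref{ton}, $I^a_T<\infty$ on $\{\rho=T\}$. On $\{A>a\}$ we have $\rho=T$ for some rational $t_0$. Hence $A\le a^*$.

\smallskip
\emph{Step 2: the setup for the converse.} Fix rationals $0<a_1<a_2<a_3$ and an integer $n\geq1$. It suffices to show that the $\sG_T$-measurable event
\[ G:=\{I^{a_3}_T<n\}\cap\big\{\PP[a_1<A\le a_3\,|\,\sG_T]=0\big\} \]
is null. Suppose that it is not. We will show that, on a part of $G$, the wealth cannot touch the curve $x^{a_2}$ close to maturity, and that this contradicts \eqref{port}.

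Let $\rho:=\inf\{t:I^{a_3}_t\ge n\}\wedge T$ and $\Theta:=U'(x^{a_3}_\rho+\vp)$. The variable $\Theta$ is $\sG_T$-measurable and, by \eqref{ton}, integrable. On $G$ we have $\rho=T$ and $\Theta=U'(\vp)$. Choose $b,\eps>0$ with
\[ e^{\ld\sqrt{2a_1}}+\eps<e^{\ld b}<e^{\ld\sqrt{2a_2}}. \]
Put $Y_T:=Y_{T-}$ and, for $t_0<T$, define
\[ \tau:=\inf\{t\ge t_0:X_t=x^{a_2}_t\}\wedge T,\qquad \tau':=\inf\{t\ge\tau:X_t\le x^{a_3}_t\}\wedge(\rho\vee\tau). \]

\smallskip
\emph{Step 3: an upper bound for $Y_\tau$.} In this step we work on $\{\tau<\rho\}\in\sF_\tau$. There is a constant $C_1$, independent of $t_0$, such that
\begin{equation}\label{C1}
 Y_{\tau'}\le C_1\,\EE[\Theta\,|\,\sF_{\tau'}].
\end{equation}
Indeed, if $\tau'<T$ then $X_{\tau'}\ge x^{a_3}_{\tau'}\ge x^{a_3}_\rho$. Thus $h_{\tau'}\le C$ and $U'(X_{\tau'}/2+\vp)\le2^\Gamma\Theta$, and \eqref{up} applies. If $\tau'=T$, then $A\le a_3$ and $\xi\le\Theta$, and Lemma \ref{lem:lim} applies.

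On $E:=G\cap\{\tau'=T\}\in\sF_{\tau'}$, the definition of $G$ forces $A\le a_1$, so that $Y_{\tau'}\le e^{\ld\sqrt{2a_1}}\Theta$. The complement of $E$ is contained in $G^c\cup E'$, where
\[ E':=\{X_t\le x^{a_3}_t\text{ for some }t\in[\tau,T)\}. \]

We claim that $E'$ is unlikely. For $\ell<\log\bvp$, Gaussian tail estimates give $(T-t)\log c(t,\ell)\to-(\log\bvp-\ell)^2/(2\kappa^2)$. By monotonicity in $\ell$,
\[ L(t,x^a_t)\to\log\bvp-\kappa\sqrt{2a}\quad\text{as }t\nearrow T. \]
So, for $t_0$ close to $T$, the event $E'$ requires $\ell_t-\ell_\tau\le-\frac\kappa2(\sqrt{2a_3}-\sqrt{2a_2})$ for some $t\in[\tau,T)$. On the other hand, \eqref{ell} and $\ld\alpha\ge0$ give
\[ \ell_t-\ell_\tau\ge\kappa\int_\tau^t\alpha\,dB-\tfrac12\kappa^2(T-t_0). \]
By Doob's inequality, $\PP[E'\,|\,\sH_\tau]\le C(T-t_0)\le\eps/C_1$ for all $t_0$ close enough to $T$.

Now use $Y_\tau=\EE[Y_{\tau'}|\sF_\tau]$, with the bound \eqref{C1} on $E^c$. Since $\Theta$ is $\sH_\tau$-measurable and $\mathbb G$-martingales are $\mathbb F$-martingales, we obtain $Y_\tau\le\overline Y_\tau$, where $\overline Y$ is the RCLL process
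\[ \overline Y_t:=\big(e^{\ld\sqrt{2a_1}}+\eps\big)\EE[\Theta\,|\,\sG_t]+C_1\EE[\Theta\ind_{G^c}\,|\,\sG_t]. \]

\smallskip
\emph{Step 4: a lower bound for $Y_\tau$.} By \eqref{down}, $Y_\tau\ge\underline Y_\tau$ on $\{\tau<T\}$, where
\[ \underline Y_t:=e^{\ld b-\ld^2(T-t)/2}\Big(1-\frac{x^{a_2}_t}{\delta\,p_b(T-t)}\Big)\EE[U'(\delta+\vp)\,|\,\sG_t]. \]
Both $\overline Y$ and $\underline Y$ are $\mathbb G$-adapted, and neither depends on $t_0$. Since $b^2<2a_2$, their limits on $G$ are
\[ \overline Y_{T-}=\big(e^{\ld\sqrt{2a_1}}+\eps\big)U'(\vp)<\infty,\qquad \underline Y_{T-}=e^{\ld b}\,U'(\delta+\vp). \]
Choose $\delta$ small, and then $t_0$ close to $T$, so that Step 3 applies, $x^{a_2}_{t_0}<x$, and
\[ G':=G\cap\{\underline Y_t>\overline Y_t\text{ for all }t\in[t_0,T)\}\in\sG_T \]
has positive probability. The two bounds on $Y_\tau$ are incompatible on $G'\cap\{\tau<T\}$. Hence $\tau=T$ a.s.\ on $G'$.

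\smallskip
\emph{Step 5: the contradiction.} As $\EE^0[X_{t_0}|\sG_T]=x$, the event $G'':=G'\cap\{X_{t_0}>x^{a_2}_{t_0}\}\in\sH_{t_0}$ has positive probability. Fix $t_1\in(t_0,T)$. By Step 4 and continuity, $X_{t_1}>x^{a_2}_{t_1}$ a.s.\ on $G''$.

For $k>0$, let $\QQ^k\sim\QQ^0$ agree with $\QQ^0$ on $\sH_{t_0}$ and give $\tB$ the drift $-k$ afterwards. By the lower bound in \eqref{port}, $X_te^{k\ld(t-t_0)/\Gamma}$ is an $(\mathbb H,\QQ^k)$-supermartingale on $[t_0,T]$. Therefore
\[ 0<x^{a_2}_{t_1}\,\QQ^0[G'']\le\EE^{\QQ^k}[X_{t_1}]\le x\,e^{-k\ld(t_1-t_0)/\Gamma}, \]
which fails for large $k$.
\end{proof}

\begin{corollary}\label{cor:test}
Under \textup{(A1)--(A3)}, the following are equivalent.
\begin{enumerate}
\item For some $z>0$, the objective in \eqref{D} attains its infimum over $\sM$.
\item For every $z>0$, problem \eqref{D} has a unique minimizer, and it belongs to $\sM$.
\item For every $a>0$, $I^a_T=\infty$ a.s.
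\item For every $a>0$ and every $\mathbb G$-stopping time $\rho\leq T$ with $\PP[\rho=T]>0$,
\[ \EE\big[U'\big(\vp+e^{-a/(T-\rho)}\big)\big]=\infty . \]
\end{enumerate}
\end{corollary}

\begin{proof}
By Subsection \ref{sse:val}, a minimizer over $\sM$ is also a minimizer over $\overline\sM$. By Theorem \ref{thm:main}(3), such a minimizer exists if and only if $A=0$ a.s., and then every minimizer equals $\QQ^*$. By Theorem \ref{thm:test}, this happens if and only if $a^*=0$ a.s., which is condition (3) and does not involve $z$.

By \eqref{ton}, (3) implies (4). If (3) fails for some $a$, then (4) fails for $\rho=\inf\{t:I^a_t\ge n\}\wedge T$ with $n$ large.
\end{proof}

\begin{remark}
In their Brownian model, Larsen, Soner and \v Zitkovi\'c prove that $\EE[U'(\vp)]<\infty$ implies nonattainment for all $z$ \cite[Proposition 4.4]{LSZ16}. This is the case $\rho=T$ of (4). Their condition becomes necessary as well once it is localized at the scale $e^{-a/(T-t)}$.
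\end{remark}

\section{Sufficient conditions for attainment and nonattainment}\label{sec:suff}

In this section $\vp=f(\eta_T)$, where $f:\R\to[0,\infty)$ is bounded, continuous and nonconstant, with $\inf f=0$. The constants $\gamma$ and $\Gamma$ are any for which (A2) holds; we no longer require $\gamma<1$. For $w\in(0,1]$ and $\delta>0$, (A2) and \eqref{ratio} give
\begin{equation}\label{sand}
 C^{-1}w^{-\gamma}\,\PP[\vp=0|\sG_t]\le w\,\EE\big[|U''(w+\vp)|\,\big|\,\sG_t\big]\le C_\delta w+Cw^{-\Gamma}\,\PP[\vp<\delta|\sG_t].
\end{equation}
We use the explicit conditional laws of $\eta_T$, so \eqref{sand} holds on each path for all $t$, $w$ and $\delta$.

\subsection{Gaussian factors}
Let $\mathbb G$ be generated by a Brownian motion $W$ independent of $B$. For $H\in(0,1)$, consider the Riemann--Liouville process
\[ \eta_t:=\eta_0+\sqrt{2H}\int_0^t(t-s)^{H-1/2}\,dW_s . \]
The case $H=1/2$ is the model of \cite[Section 2]{LSZ16}. Given $\sG_t$, the variable $\eta_T$ is normal with variance $(T-t)^{2H}$, and its conditional mean converges to $\eta_T$ as $t\nearrow T$. In particular, (A1) and (A3) hold.

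Let $d$ and $d_\circ$ be the distances from $\eta_T$ to the set $\{f=0\}$ and to its interior, respectively. The distance to the empty set is $\infty$.

\begin{proposition}\label{pro:gauss}
Assume \textup{(A2)}. Almost surely:
\begin{enumerate}
\item If $H>1/2$, then $a^*=\infty$ on $\{\vp>0\}$.
\item If $H=1/2$, then $d^2/(2\Gamma)\le a^*\le d_\circ^2/(2\gamma)$.
\item If $H<1/2$ and $f$ vanishes on a nonempty open interval, then $a^*=0$.
\end{enumerate}
In cases \textup{(1)} and \textup{(2)}, there is no $z>0$ for which \eqref{D} has a minimizer in $\sM$. In case \textup{(3)} it has one for every $z>0$.
\end{proposition}

\begin{proof}
Fix a path. If $0<d'<d$, there is $\delta>0$ with $f\ge\delta$ on $[\eta_T-d',\eta_T+d']$. Therefore
\[ \limsup_{t\nearrow T}(T-t)^{2H}\log\PP[\vp<\delta|\sG_t]\le-(d')^2/2 . \]
By considering small intervals contained in $\{f=0\}$, we also get
\[ \liminf_{t\nearrow T}(T-t)^{2H}\log\PP[\vp=0|\sG_t]\ge-d_\circ^2/2 . \]
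Now take $w=e^{-a/(T-t)}$ in \eqref{sand}. The upper bound shows that $I^a_T<\infty$ when $H>1/2$ and $d>0$, and when $H=1/2$ and $2\Gamma a<d^2$. The lower bound shows that $I^a_T=\infty$ when $H=1/2$ and $2\gamma a>d_\circ^2$, and when $H<1/2$ and $d_\circ<\infty$.

The event $\{d>0\}=\{\vp>0\}$ has positive probability, so the last two statements follow from Corollary \ref{cor:test}.
\end{proof}

In the example of Section \ref{sec:ex} we have $\gamma=\Gamma=R$ and $d=d_\circ=\eta_T^+$. Thus $a^*=(\eta_T^+)^2/(2R)$, which gives Proposition \ref{pro:ex}(3).

\begin{remark}\label{rem:GLY}
Let $\hat Y\geq0$ be a supermartingale deflator, which means that $\hat Y_0=1$ and that $\hat YX'$ is a supermartingale for each $X'\in\sX(1)$. Suppose that $\hat Y_T=d\hQ^r/d\PP=\xi/z$. Then $\hat YX$ has constant expectation, so $\hat Y=Y/z$ on $[0,T)$ and
\[ \hat Y_T=e^{-|\ld|\sqrt{2A}}\,\hat Y_{T-} . \]
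In cases (1) and (2) of Proposition \ref{pro:gauss}, $\hat Y$ jumps at $T$ with positive probability. Since the filtration is Brownian, $\hat Y$ is not a local martingale. This contradicts \cite[Theorem 3.7]{GLY16}, according to which, in a Brownian filtration, $d\hQ^r/d\PP$ is always the terminal value of a deflator that is a local martingale.
\end{remark}

\subsection{Factors with jumps}
Let $\eta:=\eta_0+W+\Pi$, where $\Pi$ is a compound Poisson process with positive intensity whose jump distribution has support $\R$. We take $B$, $W$ and $\Pi$ independent, and let $\mathbb G$ be generated by $W$ and $\Pi$. Again (A1) and (A3) hold.

\begin{proposition}\label{pro:jump}
Assume \textup{(A2)}, and suppose that $f$ vanishes on a nonempty open interval. Then $a^*=0$, and \eqref{D} has a minimizer in $\sM$ for every $z>0$.
\end{proposition}

\begin{proof}
Let $f=0$ on $(w_0-3\eps,w_0+3\eps)$. On almost every path, $|\eta_t-\eta_{T-}|<\eps$ for all $t$ close to $T$. Fix such a path and such a $t$, and put $w_1:=w_0-\eta_{T-}$.

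An independent increment of $\eta$ over a period of length $T-t$ carries $\eta_t$ into the interval if its Brownian part is smaller than $\eps$ in absolute value and it has exactly one jump, of size within $\eps$ of $w_1$. Therefore
\[ \liminf_{t\nearrow T}\frac{\PP[\vp=0|\sG_t]}{T-t}>0 . \]
The lower bound in \eqref{sand} gives $I^a_T=\infty$ for all $a>0$, and Corollary \ref{cor:test} applies.
\end{proof}

\begin{remark}\label{rem:LSZ}
A facelift is present in the model of Proposition \ref{pro:jump}. The set $\sM$ contains each measure whose density is $D_T$ times a strictly positive $\sG_T$-measurable probability density. So the lower hedging price of $f(\eta_t)$ is $0$ for every $t>0$. By \cite[Theorem 3.5]{LSZ16}, the dual value function converges to $\uV(z;f(\eta_0))$ as the horizon shrinks, and this differs from the original objective whenever $f(\eta_0)>0$.

A facelift therefore does not force a singular part. In particular, \cite[Corollary 4.3]{LSZ16}, which deduces nonattainment for large $z$ from (B1) and $\PP[\vp_T\ne\underline\vp_T]>0$, needs a further hypothesis. Under (A1)--(A3), Corollary \ref{cor:test} gives the exact one. The conclusion drawn in \cite[Proposition 2.4]{LSZ16} for the Brownian model is correct and, by Proposition \ref{pro:gauss}, holds for all $z>0$ without an integrability condition.
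\end{remark}

\end{document}
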